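\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\allowdisplaybreaks

\begin{document}

\title[Adaptive control of plants of arbitrary order]{Adaptive Control of Plants of Arbitrary Order:\\ Dimension-Free Gain via Probing and Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Worst-case transient bounds in adaptive control usually deteriorate with the order of the plant. We show that for autoregressive plants this dependence can be removed entirely. For every $L\ge2$, one controller achieves a uniformly bounded peak-to-peak gain, against arbitrary bounded disturbances, for all plants whose unknown coefficients have $\ell_1$-norm at most $L$. Plants of infinite order are included. We also determine the optimal gain up to a constant factor in the exponent, for all radii $L\ge 2$ and all orders $d$. It is $L^{\Theta(\log n/\log\log n)}$ with $n=\min\{d,L\}+16$. The controller combines an entropic mirror update with a multiscale probing signal, and it needs no accurate estimate of the plant. When the past outputs enter through known time-varying nonlinearities of linear growth, we show that a dimension-free bound is impossible: for fixed $L$ the optimal peak is $\exp\Theta(\log^*d)$, where $\log^*$ is the iterated logarithm.
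\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description}

We study the regulation of the scalar-output plant
\begin{equation}\label{eq:plant}
y_t=\sum_{k\ge1}\theta_k\,y_{t-k}+u_t+w_t,\qquad t\ge0,
\end{equation}
with $y_t=0$ for $t<0$. The disturbance $w$ is an arbitrary bounded sequence. The unknown parameter lies in
\[
\Omega(L,d):=\{\theta:\ \|\theta\|_1\le L,\ \ \theta_k=0\text{ for }k>d\},\qquad d\in\mathbb N\cup\{\infty\}.
\]
A nonzero initial condition can be absorbed into $w$, to which it adds at most $L\sup_{t<0}|y_t|$. A \emph{controller} is any sequence of maps $(y_0,\dots,y_{t-1})\mapsto u_t$.

\textbf{Performance criteria.} The \emph{optimal peak} is
\[
\Pi(L,d):=\inf_{\text{controllers}}\ \sup_{\theta\in\Omega(L,d),\ \|w\|_\infty\le1}\|y\|_\infty .
\]
The \emph{optimal gain} $\Gamma(L,d)$ is the infimum of all $\gamma$ for which one controller ensures $\|y\|_\infty\le\gamma\|w\|_\infty$ for all $\theta\in\Omega(L,d)$ and all bounded $w$. In this second problem the size of the disturbance is unknown, so $\Pi\le\Gamma$. Output bounds also control the input, because $\|u\|_\infty\le(L+1)\|y\|_\infty+\|w\|_\infty$.

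For $L<1$ the input $u=0$ has gain at most $1/(1-L)$. We consider $L\ge2$, where the small-gain argument is unavailable and the class contains plants with arbitrarily many unstable poles. The question is whether $\Gamma(L,d)$ stays bounded as $d\to\infty$.

\subsection{Contributions}

Let $\varphi(n):=\ln(n+16)/\ln\ln(n+16)$. Our main result is that, for an absolute constant $C$,
\begin{equation}\label{eq:main}
\boxed{\ L^{\varphi(\min\{d,L\})/C}\ \le\ \Pi(L,d)\ \le\ \Gamma(L,d)\ \le\ L^{C\varphi(\min\{d,L\})}\qquad(L\ge2,\ 1\le d\le\infty).\ }
\end{equation}

\textbf{(i) Dimension-free gain.} In particular $\Gamma(L,\infty)<\infty$ for every $L$ (Theorem~\ref{thm:upper}). The central step is Theorem~\ref{thm:long}: all lags beyond a fixed power of $L$, taken together, cost only a polynomial factor in $L$. If $d$ is finite and a disturbance bound is known, probing can be stopped after a finite time, and $y_t\to0$ whenever $w_t\to0$ (Corollary~\ref{cor:reg}).

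\textbf{(ii) Optimality.} The lower bound in \eqref{eq:main} holds for every controller (Theorem~\ref{thm:lower}). Thus the optimal gain over the full $\ell_1$-ball is $\exp\Theta(\ln^2L/\ln\ln L)$ as $L\to\infty$. At this level of precision, infinite order is no harder than order $L$.

\textbf{(iii) Nonlinear plants.} Suppose each $y_{t-k}$ enters through a known time-varying map of linear growth. In the worst case over such maps, the optimal peak lies between $L^{\log^*d-3}$ and $C_L(24L)^{\log^*d}$ (Theorem~\ref{thm:nl}). It is unbounded, but it grows more slowly than any fixed iterate of the logarithm.

These results describe what feedback can achieve. Our constants are very large, and we make no claim of computational efficiency.

\subsection{Motivation and related literature}

Boveiri and Mohajerin Esfahani \cite{BM} seek adaptive controllers whose transients are governed by the structure of the parameter, with little dependence on its dimension. For matched uncertainty they prove stability of a mirror-descent law in the absence of noise, and regret bounds whose explicit dimensional factor is $\sqrt{\ln d}$. For finite $d$, plant \eqref{eq:plant} is the instance of their model in which both the state and the regressor equal $X_t=(y_{t-1},\dots,y_{t-d})$. Their bounds contain the closed-loop gradients, here $-y_tX_t$, which are shown to be bounded but are not quantified. Whether the transient is dimension-free therefore depends on the size of the peak, which is the subject of this paper.

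\textbf{Worst-case adaptive control.} Stability at a fixed order is classical \cite{GRC}. Miller \cite{Miller} obtains a bounded noise gain over compact convex parameter sets, with constants that depend on the set. Minimax $\ell_2$-gains are studied for scalar plants and finite model sets in \cite{Vinnicombe,Rantzer}, and asymptotic peak performance for autoregressive plants in \cite{Sokolov}. The works closest to ours in criterion are those of Ho and Doyle \cite{HD}, whose peak bounds grow at least exponentially with the state dimension, and of Ho \cite{Ho}, who finds the exact minimax peak of a first-order plant. For general unknown linear systems an exponential transient is unavoidable \cite{CH}. The broader question of how much uncertainty nonlinear feedback can handle is studied in \cite{CP,XG}. We know of no earlier bound on $\Gamma(L,d)$ that is uniform in $d$ for $L\ge2$.

\textbf{Worst-case identification.} One could try to estimate $\theta$ in $\ell_1$ and then apply the small-gain theorem. Such estimation is possible asymptotically \cite{TDT}, but it takes a number of samples exponential in $d$ \cite{DTT,PT}. The loop must be kept under control during all that time.

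\textbf{Techniques.} Our update law joins the exponentiated-gradient method \cite{KW} with the betting argument of defensive forecasting \cite{VTS}. The probing analysis uses Riesz products \cite{Zygmund}. Probes of geometrically increasing size appear in \cite{CH}, and $\ell_1$-representations of the present regressor by past ones appear in \cite{HD}. Section~\ref{sec:nl} uses the $\ell_p$ mirror maps of \cite{Gentile,BM}.

\textbf{Paper structure.} Section~\ref{sec:ex} explains the obstacle. Section~\ref{sec:long} treats long lags, Section~\ref{sec:opt} proves \eqref{eq:main}, and Section~\ref{sec:nl} treats nonlinear plants. Section~\ref{sec:end} lists open questions. Two lemmas are proved in the appendix.

\textbf{Notation.} Sequences are indexed by $\mathbb Z$ and extended by zero, and intervals of times or lags consist of integers. We write $*$ for convolution, $\delta_s$ for the unit impulse at $s$, and $x\one_B$ for the restriction of $x$ to $B$. The letter $C$ denotes absolute constants that may change from line to line. The quantity $v_t:=y_t-u_t$ is known once $y_t$ is observed. To \emph{scale} a controller $K$ by $\lambda>0$ is to use $\lambda K(\cdot/\lambda)$. On histories that contradict its assumptions, a controller applies $u_t=0$.

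\section{Motivating Example: Parameter Geometry Alone Is Not Enough}\label{sec:ex}

Let $d=2^m$, and let $(\varepsilon_{k,t})_{0\le t<m}$, $1\le k\le d$, list all sign sequences of length $m$. Consider
\[
y_t=\sum_{k=1}^d\theta_k\,\varepsilon_{k,t}\,(1+|y_{t-1}|)+u_t,\qquad \theta=L\delta_{k_0},\quad k_0\text{ unknown}.
\]
The parameter is $1$-sparse and the regressor grows linearly. At each time $t<m$, both values of $\varepsilon_{k_0,t}$ are consistent with the past, as in a mistake tree \cite{Littlestone}. One of them gives $|y_t|\ge L(1+|y_{t-1}|)$. Every controller therefore suffers a peak of at least $L^m=d^{\log_2L}$ for some $k_0$.

A dimension-free bound must thus use the fact that the regressors of \eqref{eq:plant} are shifts of one signal. We use it as follows. A mirror update makes large prediction errors rare. We add a probe so rich that these rare errors can be reproduced, in hindsight, by a strictly causal filter $c$ applied to $y$. If two parameters both explain the past data, their difference $\Delta$ makes $\Delta*y$ small in the past. Since
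\[
\Delta*(c*y)=c*(\Delta*y),
\]
the two parameters then nearly agree on the present effect of the rare errors, even if $\|\Delta\|_1$ is large. The difficulty is that $c$ must remain almost blind to everything that happens later, over an infinite horizon. Both the probe and the update law are designed to ensure this.

\section{Probing and Mirror Updates for Long Lags}\label{sec:long}

\subsection{Preliminaries}

In this section and the appendix, $L$ is an integer larger than a sufficiently large absolute constant $L_0$. Set
\[
W=L^{-15},\quad \eta=L^{-13},\quad A=L^{10},\quad Z=31L^3,\qquad \ell_{-1}=L^{14},\quad \ell_{r+1}=\ell_r^{10}.
\]
Thus $\ell_0=L^{140}$ and $\ell_1=L^{1400}$. For $j\ge0$, \emph{epoch} $j$ is $E_j:=[\ell_{j+1},\ell_{j+2})$. An \emph{$r$-block} is an interval $[m\ell_r,(m+1)\ell_r)$ with $m\in\mathbb Z$. Any two blocks are nested or disjoint.

For $r\ge0$, an \emph{$r$-family} is a nonempty set $\F_r$ of at most $\exp(\ell_r^{1/5})$ filters $c$, each satisfying
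\begin{equation}\label{eq:family}
\operatorname{supp}c\subset[1,\ell_r],\qquad \|c\|_1\le3,\qquad \|c\|_\infty\le\ell_r^{-4/5}.
\end{equation}
Given $\F_0,\dots,\F_{j-1}$, the following seminorm measures how visible a signal is to these filters:
\[
\|x\|_{(j)}:=\sup\bigl\{\|c*(x\one_B)\|_\infty:\ 0\le r<j,\ c\in\F_r,\ B\text{ an $r$-block}\bigr\},\qquad \|x\|_{(0)}:=0 .
\]
A window of length $\ell_r$ meets at most two $r$-blocks. Hence
\begin{equation}\label{eq:semi}
\|x\|_{(j)}\le3\|x\|_\infty,\qquad \|c*x\|_\infty\le2\|x\|_{(j)}\quad(c\in\F_r,\ r<j).
\end{equation}
Let $\Sigma_j$ be the set of sequences $\sigma$ supported in $E_j$, with values in $\eta\mathbb Z\cap[-1,1]$, such that
\[
\|\sigma\|_1\le\tfrac1{100}\ln\ell_j,\qquad \|\sigma\|_{(j)}\le4\eta .
\]
This set depends only on $\F_0,\dots,\F_{j-1}$.

\begin{lemma}[Universal probe]\label{lem:probe}
There exist a sequence $\zeta:\mathbb Z_+\to\{0,\pm1,\pm2\}$ and $j$-families $\F_j$, $j\ge0$, with the following property. For every $j$ and every $\sigma\in\Sigma_j$, some $c\in\F_j$ satisfies $\|c*\zeta-\sigma\|_\infty\le26\eta$.
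\end{lemma}

The proof is in Appendix~\ref{app:probe}. We fix $\zeta$ and the families from now on. They depend only on $L$.

\subsection{Parameter update law}\label{sec:update}

The update is restarted in each epoch $j$. At time $t\in E_j$ it receives a nonempty closed interval $I_t\subset[-Z,Z]$ and features $z_{i,t}\in[-Z,Z]$, where $i$ ranges over a fixed set of at most $2\ell_{j+2}$ indices. It issues a prediction $p_t\in I_t$ and then observes $v_t\in[-Z,Z]$. Its dead-zone error is
\[
e_t:=\begin{cases}v_t-p_t,&|v_t-p_t|>2W,\\0,&\text{otherwise.}\end{cases}
\]
The law maintains \emph{accounts} $a$, each with a weight $\omega_a>0$ and a stake $g_{a,t}(p)$.
\begin{itemize}
\item Each index $i$ has a \emph{parameter account}, with stake $(z_{i,t}-p)/(16Z^2)$. These accounts start with equal weights of total mass one.
\item For $0\le r<j$, an $r$-block $B$ that has been opened has a \emph{test account} for each $c\in\F_r$, each $s\in B+[1,\ell_r]$ and each sign. Its stake is $\pm\lambda_rc_{s-t}/(2Z)$, where $\lambda_r:=\ell_r^{1/2}$. These accounts are deleted when $B$ ends.
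\end{itemize}
The function $p\mapsto\sum_a\omega_ag_{a,t}(p)$ is affine and strictly decreasing. Let $p_t$ be the projection of its root onto $I_t$. Call $t$ \emph{active} if $e_t\ne0$ and $v_t\in I_t$. Weights are updated only at active times, in two steps.
\begin{enumerate}
\item Replace each $\omega_a$ by $\omega_a(1+g_{a,t}(p_t)e_t)$.
\item For $r=j-1,\dots,0$ in this order, \emph{open} the $r$-block $B$ containing $t$ unless it is already open. To do so, set $\kappa_a=1$ for parameter accounts, and
\[
\kappa_a=\min\Bigl\{1,\ \lambda_{r'}\sum_{t'\in B}|c_{s-t'}|\Bigr\}
\]
for an existing test account $(c,s,\pm)$ of an $r'$-block. Let $\pi_B:=\sum_a\kappa_a\omega_a$. Charge each existing account the fraction $\kappa_a/\ell_r$ of its weight, and divide the proceeds $\pi_B/\ell_r$ equally among the test accounts of $B$.
\end{enumerate}
Without test accounts this is a linearized entropic mirror update. The test accounts steer the errors away from the filters of earlier epochs.

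\begin{lemma}[Rare and invisible errors]\label{lem:update}
Suppose that, up to some time in $E_j$, we have $|v_t-\sum_iq_iz_{i,t}|\le W$ for a fixed probability vector $q$, and $v_t\in I_t$ with at most one exception. Then the sequence $e$ of errors made in $E_j$ up to that time satisfies
\[
\|e\|_2^2\le CZ^2\ln\ell_j,\qquad \|e\|_{(j)}\le\eta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:update}.

\subsection{Closed-loop stability and peak bound}

\textbf{Control law.} During epoch $j$ only lags below $\ell_{j+2}$ matter, so we truncate all parameters to these lags. For $t\in E_j$, the set of unfalsified parameters is
\[
\mathcal M_t:=\{\vartheta:\ \|\vartheta\|_1\le L,\ \ |v_s-(\vartheta*y)_s|\le W\text{ for all }s<t\}.
\]
Let $K_j:=(\ell_{j+1}/2,\ell_{j+2})$. Put $\mathcal M_t':=\{\vartheta\in\mathcal M_t:\|\vartheta\one_{K_j}\|_1\le\frac14\}$ if this set is nonempty, and $\mathcal M'_t:=\mathcal M_t$ otherwise. Run the update law with the features $\pm Ly_{t-k}$, $1\le k<\ell_{j+2}$, and the interval
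\[
I_t:=\{(\vartheta*y)_t:\vartheta\in\mathcal M_t'\}+[-W,W].
\]
With $p_t:=0$ for $t<\ell_1$, apply
\begin{equation}\label{eq:law}
u_t=-p_t+\zeta_t+\chi_t .
\end{equation}
Here $\chi$ is any sequence with $\|\chi\|_\infty\le\eta$. It is needed only for Corollary~\ref{cor:reg}.

\begin{theorem}[Long lags have polynomial cost]\label{thm:long}
Suppose that $\|\theta\|_1\le L$, that $\theta_k=0$ for $k\le\ell_1$, and that $\|w\|_\infty\le W$. Then \eqref{eq:plant} under the control law \eqref{eq:law} satisfies $\|y\|_\infty\le30L^2$.
\end{theorem}

\begin{proof}
Call epoch $j$ \emph{light} if $\|\theta\one_{K_j}\|_1\le\frac14$, and \emph{heavy} otherwise. Each lag lies in at most two of the sets $K_j$, so at most $8L$ epochs are heavy. For $t<\ell_1$ we have $v_t-p_t=w_t$. We prove by induction on $t\ge\ell_1$ that
\begin{equation}\label{eq:ind}
|v_t-p_t|\le12L\ \text{ in light epochs},\qquad |v_t-p_t|\le25L^2\ \text{ in all epochs}.
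\end{equation}
Since $y_t=v_t-p_t+\zeta_t+\chi_t$, this gives $|y_t|\le30L^2$.

Fix $t\in E_j$ and assume \eqref{eq:ind} before $t$. Then all features, intervals and observations so far lie in $[-Z,Z]$. Within an epoch, $(\theta*y)_s$ is a fixed convex combination of the features. If $v_s\notin I_s$, then every member of $\mathcal M_s'$ is falsified. In that case $\mathcal M'=\mathcal M\ni\theta$ for the rest of the epoch, and no second exception occurs. So Lemma~\ref{lem:update} applies in every epoch up to time $t-1$.

Let $e^i$ be the sequence of errors made in epoch $i$ before time $t$. At times before $t$,
\begin{equation}\label{eq:dec}
y=\zeta+\nu+\sum_{i\le j}e^i,\qquad \|\nu\|_\infty\le\eta+2W\le2\eta .
\end{equation}
Choose $\vartheta\in\mathcal M_t'$ with $|p_t-(\vartheta*y)_t|\le W$, and let $\Delta:=\theta-\vartheta$. Then
\begin{equation}\label{eq:Delta}
\|\Delta\|_1\le2L,\qquad |(\Delta*y)_s|\le2W\quad(s<t),\qquad |v_t-p_t|\le|(\Delta*y)_t|+2W .
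\end{equation}

\emph{Step 1: the errors of any single epoch have a negligible effect.} Fix $i\le j$. Obtain $\sigma$ by rounding each entry of $e^i/A$ toward zero to a multiple of $\eta$. Then $\|\sigma\|_\infty\le2Z/A\le1$. Lemma~\ref{lem:update} and \eqref{eq:semi} give
\[
\|\sigma\|_1\le\frac{\|\sigma\|_2^2}{\eta}\le\frac{CZ^2\ln\ell_i}{A^2\eta}\le\frac{C\ln\ell_i}{L},\qquad \|\sigma\|_{(i)}\le\frac\eta A+3\eta .
\]
Hence $\sigma\in\Sigma_i$. Let $c\in\F_i$ be given by Lemma~\ref{lem:probe}, and apply it to the terms of \eqref{eq:dec}.
\begin{itemize}
\item The sequence $c*\zeta$ is within $27\eta$ of $e^i/A$, and $\|c*\nu\|_\infty\le6\eta$.
\item By the Cauchy--Schwarz inequality, the epochs $i'\le i$ together contribute at most
$C\ell_i^{-2/5}Z\sqrt{\ln\ell_i}\le\eta$. Here we used $\|c\|_2^2\le3\ell_i^{-4/5}$ and $\sum_{i'\le i}\ln\ell_{i'}\le2\ln\ell_i$.
\item Each epoch $i'>i$ contributes at most $2\|e^{i'}\|_{(i')}\le2\eta$. A window of length $\ell_i$ meets at most two of these epochs.
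\end{itemize}
Thus $|(c*y)_s-e^i_s/A|\le38\eta$ for all $s<t$. Both $c$ and $\Delta$ are supported on positive lags, so \eqref{eq:Delta} yields
\begin{equation}\label{eq:one}
|(\Delta*e^i)_t|\le A\bigl(|(c*(\Delta*y))_t|+76L\eta\bigr)\le A(6W+76L\eta)\le80L^{-2}.
\end{equation}

\emph{Step 2: summation over epochs.} Use \eqref{eq:one} for the heavy epochs and for epochs $j-1$ and $j$. Their total contribution to $(\Delta*y)_t$ is at most $80(8L+2)L^{-2}\le1$. The term $\zeta+\nu$ contributes at most $4L+1$.

All remaining errors belong to light epochs $i\le j-2$. They have size at most $12L$ and occur at times $s<\ell_j$, for which $t-s\in K_j$. Therefore
\[
|v_t-p_t|\le6L+12L\,\|\Delta\one_{K_j}\|_1 .
\]
This is always at most $6L+24L^2\le25L^2$. If epoch $j$ is light, then $\theta$ satisfies the extra constraint in the definition of $\mathcal M_t'$, and hence so does $\vartheta$. In that case $\|\Delta\one_{K_j}\|_1\le\frac12$, and the bound is $12L$. This proves \eqref{eq:ind}.
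\end{proof}

\section{The Optimal Gain}\label{sec:opt}

\subsection{Short lags}

The first $N$ coefficients are identified by a few impulses of increasing size. Each impulse multiplies the number of known coefficients by $b$.

\begin{lemma}[Initial identification]\label{lem:short}
Let $L\ge2$, let $N\ge1$ and $b\ge2$ be integers, let $H=\lceil\log_b(N+1)\rceil$, and let $Q\ge60LbN$. There is a controller with the following property. If $\|\theta\|_1\le L$ and $\|w\|_\infty\le1$, then within $3bN$ steps it determines each of $\theta_1,\dots,\theta_N$ to within $2L/Q$, while keeping $|y_t|\le Q^{b+4H}$.
\end{lemma}

\begin{proof}
Let $k_i=b^i$, $M_i=Q^{b+1+4i}$, $T_0=0$ and $T_{i+1}=T_i+(b+1)k_i$. By induction $T_i\le3k_i$, so $T_H\le3bN$. Call $\vartheta$ \emph{consistent at time $t$} if $\|\vartheta\|_1\le L$ and $|v_s-(\vartheta*y)_s|\le1$ for all $s<t$. In stage $i<H$, which occupies $[T_i,T_{i+1})$, apply
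\[
u_t=-(\vartheta*y)_t+M_i\one_{\{t=T_i\}},
\]
where $\vartheta$ is any parameter consistent at time $t$.

Fix a stage, drop its index from $T_i,k_i,M_i$, and put $\tilde y=y-M\delta_T$. We claim:
\begin{enumerate}
\item[(a)] $|\tilde y_t|\le3LM$ throughout the stage, and $|\tilde y_t|\le5LM/Q$ for $T\le t<T+k$;
\item[(b)] every $\vartheta$ consistent at time $T_{i+1}$ satisfies $|\theta_h-\vartheta_h|\le2L/Q$ for $h<k_{i+1}$.
\end{enumerate}
Assume both claims for earlier stages. Then $|y_s|\le4LM/Q^4$ for $s<T$. Let $t=T+m$ with $0\le m\le(b+1)k$, and assume (a) before $t$.

Put $\varrho=Q^{-1/k}$, so that $\varrho^{-T}\le Q^3$. In each of the ranges $s<T$, $T\le s<T+k$ and $s\ge T+k$, we have $|\tilde y_s|\varrho^{s-T}\le5LM/Q$ for $s<t$. Hence
\begin{equation}\label{eq:dom}
\sum_{s<t}|\tilde y_s|\varrho^{s-T}\le M/4 .
\end{equation}
Let $\vartheta$ be consistent at time $t$, and put $\Delta=\theta-\vartheta$ and $\mu=\max_h|\Delta_h|\varrho^h$. For $1\le h<m$ we have $|M\Delta_h+(\Delta*\tilde y)_{T+h}|\le2$. By \eqref{eq:dom}, this gives $|\Delta_h|\varrho^h\le2/M+\mu/4$. For $h\ge m$ we have $|\Delta_h|\varrho^h\le2L\varrho^m$. Since $\varrho^m\ge Q^{-b-1}\ge1/M$,
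\[
\mu\le\max\{8/(3M),\,2L\varrho^m\}=2L\varrho^m .
\]
For $m=(b+1)k$ this proves (b).

For smaller $m$, take the $\vartheta$ used by the controller, so that $\tilde y_t=(\Delta*y)_t+w_t$. Then
\[
|\tilde y_t|\le\tfrac54M\mu\varrho^{-m}+1\le3LM.
\]
If $m<k$, claim (b) of the preceding stage covers all lags $1\le h\le m$. (In stage $0$ there are no such lags.) Therefore
\[
|\tilde y_t|\le\frac{2L}{Q}\cdot\frac{5M}4+2L\cdot\frac{4LM}{Q^4}+1\le\frac{5LM}{Q}.
\]
This proves (a). Finally, $k_H>N$ and $4LM_{H-1}\le Q^{b+4H}$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}[Dimension-free gain]\label{thm:upper}
For all $L\ge2$ and $1\le d\le\infty$, we have $\Gamma(L,d)\le L^{C\varphi(\min\{d,L\})}$.
\end{theorem}

\begin{proof}
Enlarging $L$ to an integer above $L_0$ changes only the constant $C$, so assume this has been done. Let $n=\min\{d,L\}$.

\emph{Step 1: known disturbance bound.} Suppose $\|w\|_\infty\le1$. Apply Lemma~\ref{lem:short} with
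\[
N=\min\{d,L^{1400}\},\qquad b=\bigl\lceil\sqrt{\ln(N+16)}\,\bigr\rceil,\qquad Q=L^{1500}.
\]
Since $N\le n^{1400}$, we have $b+4H\le C\varphi(n)$. So the output in this phase is bounded by a known number $P_0\le L^{C\varphi(n)}$. We obtain $\bar\theta$, supported in $[1,N]$, with $\|\bar\theta-\theta\one_{[1,N]}\|_1\le2L^{-99}$.

Reset the clock, let $y'$ be the output from then on, and apply $u=-\bar\theta*y'+u'$. With $\theta'=\theta\one_{(N,\infty)}$,
\[
y'=\theta'*y'+u'+w',\qquad |w'_t|\le1+LP_0+2L^{-99}\max_{s<t}|y'_s| .
\]
The parameter $\theta'$ vanishes on $[1,\ell_1]$. Let $W'=2(1+LP_0)$, and generate $u'$ by the controller \eqref{eq:law} scaled by $W'/W$. By causality, Theorem~\ref{thm:long} gives $|y'_t|\le30L^{17}W'$ as long as $|w'_s|\le W'$ for all $s\le t$. These output bounds in turn give $|w'_{t+1}|\le W'$. By induction both bounds hold for all time, so $\Pi(L,d)\le L^{C\varphi(n)}$.

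\emph{Step 2: unknown disturbance bound.} Let $K$ be the controller of Step 1 and $P\ge1$ its peak bound. When $\|w\|_\infty\le1$, its input is at most $(L+1)P+1\le2LP$. We may therefore saturate $K$ at $2LP$.

Apply $u=0$ until the first nonzero output, which equals the disturbance at that time. Then operate in runs. At the start of a run, let $m$ be the largest $|y_s|$ observed so far. Start a fresh copy of $K$, scaled by $2Lm$ and fed only with the outputs of this run. End the run as soon as $|y_t|>2LPm$.

Outputs from before the run act as an additional disturbance of size at most $Lm$. Hence a run with $m\ge\|w\|_\infty$ never ends. At every step of a run, including the last, \eqref{eq:plant} gives
\[
|y_t|\le 2L^2Pm+4L^2Pm+\|w\|_\infty .
\]
The first run has $m\le\|w\|_\infty$, and every later run follows one with $m<\|w\|_\infty$. So all runs have $m\le7L^2P\|w\|_\infty$, and $\|y\|_\infty\le43L^4P^2\|w\|_\infty$.
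\end{proof}

\begin{corollary}[Asymptotic regulation]\label{cor:reg}
Let $L\ge2$ and $d<\infty$. There is a controller that switches to a linear time-invariant law after a finite time and, for all $\theta\in\Omega(L,d)$ and $\|w\|_\infty\le1$, ensures
\[
\|y\|_\infty\le L^{C\varphi(\min\{d,L\})},\qquad \limsup_{t\to\infty}|y_t|\le2\limsup_{t\to\infty}|w_t| .
\]
\end{corollary}

\begin{proof}
Use Step 1 above, and measure its second phase in the units of Section~\ref{sec:long}. Cut an epoch $E_j$ into windows of length $d$. The probe $\zeta$ spells the same word on at least $5^{-d}\lfloor|E_j|/d\rfloor$ of them. On those windows let $\chi$ cycle through $\{\pm\eta\}^d$.

By Lemma~\ref{lem:update}, the epoch contains at most $CZ^2W^{-2}\ln\ell_j$ nonzero errors. So, if $j$ is large in terms of $L$ and $d$, each word of $\{\pm\eta\}^d$ occurs on one of these windows with $|y'-\zeta-\chi|\le2W$ throughout.

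One step after the epoch, choose any unfalsified $\vartheta$ supported in $[1,d]$, and let $\Delta=\theta'-\vartheta$. Subtract the values of $\Delta*y'$ following the two windows on which $\chi$ is aligned with $\Delta$ and with $-\Delta$. This gives $2\eta\|\Delta\|_1\le4W+4W\|\Delta\|_1$. Hence $\|\Delta\|_1\le4L^{-2}$, and $\|\theta-\bar\theta-\vartheta\|_1\le\frac12$.

From then on apply $u=-(\bar\theta+\vartheta)*y$. In the original units, $|y_t|\le\frac12\max_{1\le k\le d}|y_{t-k}|+|w_t|$. Both claims follow.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Optimality]\label{thm:lower}
For all $L\ge2$ and $1\le d\le\infty$, we have $\Pi(L,d)\ge L^{\varphi(\min\{d,L\})/C}$.
\end{theorem}

\begin{proof}
Suppose a controller guarantees the peak $P=L^\alpha$. A suitable choice of $w_0=\pm1$ and $\theta_1=\pm L$ gives $|y_1|\ge L$, so $\alpha\ge1$. We may therefore assume that $n=\min\{d,L\}$ exceeds a large absolute constant. Let $D=\lfloor n^{1/25}\rfloor$, so that $D\le d$ and $40D^6<L^{1/4}$.

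\emph{Step 1: an adversary.} Given $y_0,\dots,y_{t-1}$ with $t<D$, let $S_t$ be the maximum of $(\Delta*y+\nu)_t$. The maximum is over $\Delta$ supported in $[1,t]$ and $\nu$ supported in $[0,t]$, subject to
\[
\|\Delta\|_1\le L/D,\qquad\|\nu\|_\infty\le1/D,\qquad(\Delta*y+\nu)_s=0\quad(s<t).
\]
The adversary starts from $(\theta,w)=0$. At each time $t<D$ it adds $\xi_t$ times a maximizing pair, for some $\xi_t\in[-1,1]$. This leaves earlier outputs unchanged and shifts $y_t$ by $\xi_tS_t$. The final pair is admissible and generates the whole history. Hence $|y_t|\le P$ and $S_t\le P$ along every such history.

Linear programming duality gives
\begin{equation}\label{eq:dual}
S_t=\min_{a=(1,a_1,\dots,a_t)}\Bigl\{\frac LD\max_{s<t}|(a*y)_s|+\frac1D\|a\|_1\Bigr\}.
\end{equation}
Thus $S_t\ge1/D$. Truncating a minimizer shows that $S_t$ is nondecreasing in $t$.

\emph{Step 2: amplification.} Let $\beta=\lceil8\alpha+8\rceil$. Suppose the adversary has reached time $T\ge1$ with $S_T=S$, and that $T':=2\beta T<D$. We claim that some continuation has $S_{T'}>L^{1/2}S$.

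Let $q=5D^4$. Let $\xi_t$ range over $\{1/q,2/q,\dots,1\}$ for $T\le t<2T$, and set $\xi_t=0$ afterwards. This gives $q^T$ continuations. Any two of them first differ at a time below $2T$, and there they differ by at least $S/q$.

Suppose the claim fails. By \eqref{eq:dual}, each continuation has a filter $a$ with $\|a\|_1\le DP$ and $|(a*y)_s|\le\mu:=DSL^{-1/2}$ for $s<T'$. Note that $\mu\ge1/L$. Define $\varrho>0$ by $\varrho^{2T}=L^{-1/4}$, and set
\[
Y(z)=\sum_{s<T'}y_s(\varrho z)^s,\qquad a(z)=\sum_ka_k(\varrho z)^k .
\]
Splitting the product at degree $T'$ gives, on the unit circle,
\[
|aY|\le D\mu+D^2P^2L^{-\beta/4}\le2D\mu .
\]
Write $a(z)=\prod_i(1-\gamma_iz)$, with at most $D$ factors. Replace each $\gamma_i$ of modulus greater than one by $1/\bar\gamma_i$. This does not increase $|a|$ on the circle. As a power series, the new polynomial equals $\exp h(z)$, where $h_0=0$ and $h_k=-k^{-1}\sum_i\gamma_i^k\in[-D,D]$. All coefficients of $\exp(h)Y$ have modulus at most $2D\mu$.

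Cut $[-D,D]$ into $2D^2$ cells of width $1/D$. Since $q^T>(2D^2)^{2T}$, two distinct continuations $Y,Y'$ satisfy $|h_k-h_k'|\le1/D$ for all $k<2T$. The coefficients of $\exp(h-h')$ below degree $2T$ then have absolute sum at most $3$. Consequently, the coefficients of
\[
\exp(h)(Y-Y')=\exp(h)Y-\exp(h-h')\exp(h')Y'
\]
below degree $2T$ have modulus at most $8D\mu$. The first nonzero one has modulus at least $L^{-1/4}S/q$. These two bounds give $L^{1/4}\le40D^6$, a contradiction.

\emph{Step 3: iteration.} Start from $S_1\ge1/D\ge L^{-1/2}$. If Step 2 could be applied $i=\lceil2\alpha\rceil+1$ times, we would obtain $S_t>P$ for some $t<D$. Hence $(2\beta)^i\ge D$. This gives $\alpha\ln(2+\alpha)\ge(\ln n)/C$, and therefore $\alpha\ge\varphi(n)/C$.
\end{proof}

\section{Extension to Nonlinear Systems}\label{sec:nl}

The proof of Theorem~\ref{thm:long} uses the fact that convolutions commute. We now determine what is lost without this property. For finite $d$, consider
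\begin{equation}\label{eq:nl}
y_t=\sum_{k=1}^d\theta_k\,\psi_k(y_{t-k},t)+u_t+w_t,\qquad|\psi_k(y,t)|\le1+|y| ,
\end{equation}
where the maps $\psi_k$ are known in advance. Let $\Pi_{\rm nl}(L,d)$ be the supremum, over all such maps, of the optimal peak for $\|\theta\|_1\le L$ and $\|w\|_\infty\le1$. Let $\log^*d$ be the least $j$ with $\exp^{(j)}(1)\ge d$, where $\exp^{(j)}$ is the $j$-fold iterate of $\exp$.

\begin{theorem}[Iterated-logarithm law]\label{thm:nl}
For every $L\ge2$ there is a constant $C_L$ such that, for all $d$,
\[
L^{\log^*d-3}\le\Pi_{\rm nl}(L,d)\le C_L(24L)^{\log^*d}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $J=\log^*d$, $G=24L$ and $\epsilon_i=G^{-i}$. Define $n_{i+1}=\exp\sqrt{n_i}$, with $n_0=n_0(L)$ so large that the sequence increases and
\begin{equation}\label{eq:ni}
4000L^2G^{2i}(1+\sqrt{n_i})\le n_i\qquad(i\ge0).
\end{equation}
Since $\sqrt{n_{i+1}}/4\ge\exp(\sqrt{n_i}/4)$, we have $n_{J+1}\ge d$. Let $P_t=\max\{G^{J+1},\max_{s<t}|y_s|\}$.

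We run estimators $i=0,\dots,J$. Estimator $i$ uses the regressor $x_t^i$ whose $k$th entry is $\psi_k(y_{t-k},t)/P_t$ if $|y_{t-k}|>\epsilon_{i+1}P_t$, and zero otherwise. Then
\[
\|x^i_t\|_\infty\le2,\qquad|v_t/P_t-\langle\theta,x_t^i\rangle|\le3L\epsilon_{i+1}=\epsilon_i/8 .
\]
Its mirror map is $f=\frac{q-1}2\|\cdot\|_p^2$, where $q=2+\sqrt{n_i}$ and $1/p+1/q=1$. This map is $1$-strongly convex in $\ell_p$, so its conjugate $f^*$ is $1$-smooth in $\ell_q$ \cite{Gentile,BM}. The estimate is $\hat\theta^i=\nabla f^*(\Lambda)$, with $\Lambda=0$ initially. The estimator \emph{errs} if its residual $e=v_t/P_t-\langle\hat\theta^i,x^i_t\rangle$ satisfies $|e|>\epsilon_i/4$. Only in that case, it adds $e\,x^i_t/60$ to $\Lambda$.

If $x^i_t$ has at most $n_{i+1}$ nonzero entries, then $\|x_t^i\|_q^2\le30$. An update then changes $V=f(\theta)+f^*(\Lambda)-\langle\theta,\Lambda\rangle\ge0$ by at most
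\[
-\frac e{60}\langle\theta-\hat\theta^i,x^i_t\rangle+\frac{30e^2}{2\cdot60^2}\le-\frac{e^2}{240}.
\]
Initially $V\le(q-1)L^2/2$. So, as long as this sparsity holds, estimator $i$ errs at most $1920L^2G^{2i}(1+\sqrt{n_i})$ times.

To form the input, start from $0$ and project successively onto the intervals with centers $\langle\hat\theta^i,x^i_t\rangle$ and radii $\epsilon_i/4$, for $i=J,\dots,0$. Then project onto $[-3L,3L]$, which contains $v_t/P_t$. Call the result $p_t$ and apply $u_t=-P_tp_t$. Projection onto an interval containing $v_t/P_t$ cannot increase the error. Hence $|y_t|\le\epsilon_iP_t/2$ whenever none of the estimators $0,\dots,i$ errs.

We claim that, for each $i\le J$, at most $n_i$ times $s$ satisfy $|y_s|>\epsilon_iP_s$. Suppose this holds for the times before $t$. Since $P_s$ is nondecreasing and $n_{J+1}\ge d$, every $x^i_s$ with $s\le t$ has at most $n_{i+1}$ nonzero entries. By \eqref{eq:ni}, the estimators $0,\dots,i$ then err at most $n_i$ times in total, up to and including time $t$. This proves the claim by induction.

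Taking $i=0$ shows that $P_t$ increases at most $n_0$ times. Each increase is by a factor of at most $6L$. Thus $\|y\|_\infty\le(6L)^{n_0}G^{J+1}$.

\emph{Lower bound.} Now let $J=\log^*d-3$. Since $\Pi_{\rm nl}\ge1$, we may assume $J\ge1$. Define $m_J=1$, $b_i=2m_i$ and $m_{i-1}=m_i2^{b_i}$. Then $5m_{i-1}\le\exp(5m_i)$, so $2m_0\le\exp^{(J+2)}(1)<d$.

We take $w=0$ and $\theta=L\delta_k$ with $m_0\le k<2m_0$. Split the $b_1+\dots+b_J$ binary digits of $k-m_0$, most significant first, into groups of sizes $b_1,\dots,b_J$. Let $k^{(i)}$ be $k$ with all digits after group $i$ set to zero, so that $0\le k-k^{(i)}<m_i$.

Associate with $k$ the disjoint stages $[t_i,t_i+b_i)$, where $t_1=0$ and $t_{i+1}=t_i+k^{(i)}+m_i$. The position of stage $i+1$ depends only on the first $i$ groups. Since $m_i+b_{i+1}\le b_i$, the time $t-k$ lies in stage $i$ whenever $t$ lies in stage $i+1$. At the $h$th time of stage $i$, set
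\[
\psi_k(y,t)=\pm\min\{L^{i-1},1+|y|\},
\]
with the sign given by the $h$th digit of group $i$. At all other times set $\psi_k=0$.

Against a given controller, choose the digits one at a time, each at its own time. Suppose that $i=1$, or that $|y|\ge L^{i-1}$ throughout stage $i-1$. Then in stage $i$ we have $y_t=u_t\pm L^i$, whatever the later digits are. So the past does not depend on the current digit, and one of its two values gives $|y_t|\ge L^i$. In stage $J$ this yields $\|y\|_\infty\ge L^J$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:end}

For a fixed $\ell_1$-radius $L\ge2$, the effect of dimension on the adaptive transient is decided by the regressor. The optimal peak can be polynomial in $d$ for general regressors of linear growth. It is $\exp\Theta(\log^*d)$ in the worst case for nonlinear functions of separate lags. For linear autoregressive plants it is bounded independently of $d$, and \eqref{eq:main} gives its size.

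It remains open whether probing is necessary for a dimension-free gain, and whether a simple controller with moderate constants can attain one. Other natural questions concern unknown input dynamics and the $\ell_2$-gain over an $H_\infty$-ball.

\appendix
\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

We use McDiarmid's inequality \cite{McDiarmid}. If a function $F$ of independent variables changes by at most $d_i$ when the $i$th variable is changed, then
\[
\mathbb P(|F-\E F|>\eta)\le2\exp\Bigl(-2\eta^2\Big/\sum_id_i^2\Bigr).
\]
Note that $\eta\ge\ell_r^{-13/140}$, and hence $\eta^2\ge\ell_r^{-1/5}$, for all $r\ge0$.

By induction on $j$, we construct $\F_j=\{c^\sigma:\sigma\in\Sigma_j\}$ and a sequence $\zeta^j$ with values in $\{0,\pm1\}$, supported in $U_j:=[\ell_{j+1}-\ell_j,\ell_{j+2})$, such that
\begin{equation}\label{eq:goal}
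\|\zeta^j\|_{(j)}\le6\eta,\qquad\|c^\sigma*(\zeta^0+\dots+\zeta^j)-\sigma\|_\infty\le2\eta\quad(\sigma\in\Sigma_j).
\end{equation}
This suffices. Each time lies in at most two sets $U_i$, so $\zeta=\sum_i\zeta^i$ has the required range. A window of length $\ell_j$ meets at most two sets $U_i$ with $i>j$. By \eqref{eq:semi}, each of them adds at most $12\eta$ to the error in \eqref{eq:goal}.

Fix $j$, and let $x=\sum_{i<j}\zeta^i$, so that $\|x\|_\infty\le2$. Every $\sigma\in\Sigma_j$ is a sum of at most $\ln\ell_j/(100\eta)$ terms $\pm\eta\delta_s$. So it has fewer than $\ell_{j-1}$ nonzero entries, and
\[
|\Sigma_j|\le\exp(2\eta^{-1}\ln^2\ell_j)\le\exp(\ell_j^{1/5}).
\]

\emph{Construction.} Let $\xi$ consist of independent uniform signs on $U_j$. Make passes $r=0,\dots,j-1$. In pass $r$, set the current sequence $\xi'$ to zero on every $r$-block $B$ for which $\|c*(\xi'\one_B)\|_\infty>6\eta$ for some $c\in\F_r$. Let $\zeta^j$ be the result.

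Later passes either leave an $r$-block unchanged or erase it entirely, so $\|\zeta^j\|_{(j)}\le6\eta$. The construction is odd in $\xi$, so $\E\zeta^j=0$. Moreover, $\zeta^j_t$ depends only on the signs in the $(j-1)$-block of $t$.

Let $\mathcal K=\{\ell_{j-1},2\ell_{j-1},\dots,\ell_j\}$ and $m=|\mathcal K|=\ell_j^{9/10}$. For $\sigma\in\Sigma_j$ and $k\in\mathcal K$, define
\[
R_k=\prod_s(1+\sigma_s\xi_{s-k})\in[0,\ell_j^{1/100}],\qquad c^\sigma_k=\frac{R_k-1}m ,
\]
and let $c^\sigma$ vanish outside $\mathcal K$. Then $\|c^\sigma\|_\infty\le\ell_j^{-4/5}$. Since $E_j-k\subset U_j$, the product $R_k$ is the density of a probability measure $\mathbb P_k$. Under $\mathbb P_k$ the signs are independent, and $\E_k\xi_t=\sigma_{t+k}$ for all $t\in\mathbb Z$.

\emph{Erasures are rare under $\mathbb P_k$.} We show by induction on $r$ that pass $r$ erases a given $r$-block $B$ with $\mathbb P_k$-probability at most $1/\ell_r$. By the induction hypothesis, the sequence $\xi'$ before pass $r$ satisfies
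\[
|\E_k\xi'_t-\sigma_{t+k}|\le\sum_{0\le r'<r}1/\ell_{r'}\le2/\ell_0 .
\]
The set $B+k$ is again an $r$-block, and $\|\sigma\|_{(j)}\le4\eta$. Hence, for $c\in\F_r$ and all $s$,
\[
|\E_k(c*(\xi'\one_B))_s|\le4\eta+6/\ell_0\le5\eta .
\]
The restrictions of $\xi'$ to the $(r-1)$-blocks are independent. With these as variables, \eqref{eq:family} gives
\[
\sum_id_i^2\le4\|c\|_1\,\ell_{r-1}\|c\|_\infty\le12\ell_r^{-7/10}.
\]
A deviation larger than $\eta$ therefore has probability at most $2\exp(-\ell_r^{1/2}/6)$. A union bound over $c\in\F_r$ and the at most $2\ell_r$ relevant values of $s$ completes the induction. In particular, $|\E_k\zeta^j_{s-k}-\sigma_s|\le2/\ell_0\le\eta$ for all $s$.

\emph{Concentration.} Return to the uniform measure, and consider
\[
F_s:=(c^\sigma*(x+\zeta^j))_s=\frac1m\sum_{k\in\mathcal K}(R_k-1)(x+\zeta^j)_{s-k}.
\]
Its mean is $m^{-1}\sum_k\E_k\zeta^j_{s-k}$, which is within $\eta$ of $\sigma_s$.

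Each summand has modulus at most $3\ell_j^{1/100}$ and depends on at most $2\ell_{j-1}$ signs. Each sign enters fewer than $\ell_{j-1}$ of the products $R_k$. It enters at most one of the values $\zeta^j_{s-k}$, because the times $s-k$ lie in distinct $(j-1)$-blocks. Therefore
\[
\sum_id_i^2\le\Bigl(\frac{6\ell_j^{1/100}}m\Bigr)^2\cdot\ell_{j-1}\cdot2m\ell_{j-1}=72\,\ell_j^{-0.68},
\]
and $\mathbb P(|F_s-\E F_s|>\eta)\le2\exp(-\ell_j^{0.48}/36)$. The same bound holds for $m^{-1}\sum_kR_k$, whose mean is one.

Outside $0\le s\le2\ell_{j+2}$, both $F_s$ and $\sigma_s$ vanish. By a union bound over the remaining $s$ and over $\sigma\in\Sigma_j$, some realization of $\xi$ has none of these deviations. For this realization \eqref{eq:goal} holds, and $\|c^\sigma\|_1\le2+\eta\le3$. Thus $\F_j$ is a $j$-family. \qed

\subsection{Proof of Lemma~\ref{lem:update}}\label{app:update}

We always have $|g_{a,t}(p_t)e_t|\le\frac12$, so weights stay positive. We use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $\sum_{r\ge0}1/\ell_r\le2/\ell_0$.

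The choice of $p_t$ ensures $\sum_a\omega_ag_{a,t}(p_t)(v-p_t)\le0$ for all $v\in I_t$. Opening a block only transfers weight. Hence \emph{the total weight never increases}.

\emph{Energy bound.} At an active time $|e_t|>2W$, so $e_t\sum_iq_i(z_{i,t}-p_t)\ge e_t^2/2$. The multiplicative step therefore increases $\sum_iq_i\ln\omega_i$ by at least
\[
\frac{e_t^2}{32Z^2}-\frac{e_t^2}{64Z^2}=\frac{e_t^2}{64Z^2}.
\]
The charges at that time decrease it by at most $4/\ell_0\le e_t^2/(128Z^2)$. This sum starts at no less than $-\ln(2\ell_{j+2})$ and is never positive. Including the possible exceptional time, we obtain
\[
\|e\|_2^2\le128Z^2\ln(2\ell_{j+2})+4Z^2\le CZ^2\ln\ell_j .
\]

\emph{Seminorm bound.} Let $B$ be an $r$-block that has been opened. It was opened at its first active time, before any of its sub-blocks. So every account existing just before its opening is a parameter account or belongs to a larger block containing $B$. Call these accounts \emph{old}. None of them is deleted during $B$. Let $\omega_a$ and $\kappa_a$ be their values in the definition of $\pi_B$.

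From then until the end of $B$, an old account loses at most $2\kappa_a\omega_a$. This is trivial if $\kappa_a=1$. If $\kappa_a<1$, the fractions lost in multiplicative steps sum to at most $\kappa_a$. The fractions charged for $B$ and its sub-blocks sum to at most $\kappa_a\sum_{0\le r'\le r}1/\ell_{r'}\le\kappa_a$. The assertion follows from $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$.

Since the total weight does not increase, no test account of $B$ ever has weight above $2\pi_B$. Each starts with weight at least $\pi_B/(4\ell_r^2|\F_r|)$. Consider the account $(c,s,\pm)$, and let
\[
\Xi=\pm\frac1{2Z}\sum_tc_{s-t}e_t ,
\]
where the sum is over the active times of $B$ after its opening, up to the present. The multiplicative steps increase the logarithm of its weight by at least $\lambda_r\Xi-\lambda_r^2\|c\|_2^2$. The charges for sub-blocks decrease it by at most $2\lambda_r\|c\|_1\sum_{0\le r'<r}1/\ell_{r'}\le12\lambda_r/\ell_0$. Therefore
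\[
\Xi\le\frac{\ln(8\ell_r^2|\F_r|)}{\lambda_r}+3\lambda_r\ell_r^{-4/5}+\frac{12}{\ell_0}\le C\ell_0^{-3/10}.
\]
The opening time and the exceptional time each add at most $2Z\ell_r^{-4/5}$ to $|(c*(e\one_B))_s|$. In a block that has not been opened, only the exceptional time can contribute. In all cases,
\[
\|c*(e\one_B)\|_\infty\le CZ\ell_0^{-3/10}\le CL^{-39}\le\eta ,
\]
which is the second claim. \qed

\begin{thebibliography}{99}

\bibitem{BM} M. Boveiri and P. Mohajerin Esfahani, ``Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent,'' arXiv:2608.02256, 2026.

\bibitem{GRC} G. C. Goodwin, P. J. Ramadge, and P. E. Caines, ``Discrete-time multivariable adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol.~25, 1980.

\bibitem{Miller} D. E. Miller, ``Classical discrete-time adaptive control revisited: Exponential stabilization,'' arXiv:1705.01494, 2017.

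\bibitem{Vinnicombe} G. Vinnicombe, ``Examples and counterexamples in finite $\ell_2$-gain adaptive control,'' in \emph{Proc. MTNS}, 2004.

\bibitem{Rantzer} A. Rantzer, ``Minimax adaptive control for a finite set of linear systems,'' arXiv:2011.10814, 2020.

\bibitem{Sokolov} V. F. Sokolov, ``Suboptimal robust stabilization of an unknown autoregressive plant with uncertainty and biased external disturbance'' (in Russian), \emph{Avtomatika i Telemekhanika}, no.~6, 2023.

\bibitem{HD} D. Ho and J. C. Doyle, ``Robust model-free learning and control without prior knowledge,'' arXiv:2010.00204, 2020.

\bibitem{Ho} D. Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.

\bibitem{CH} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. COLT}, 2021.

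\bibitem{CP} S. J. Cusumano and K. Poolla, ``Nonlinear feedback vs.\ linear feedback for robust stabilization,'' in \emph{Proc. IEEE CDC}, 1988.

\bibitem{XG} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Automat. Control}, vol.~45, 2000.

\bibitem{TDT} D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, ``Optimal asymptotic identification under bounded disturbances,'' \emph{IEEE Trans. Automat. Control}, vol.~38, 1993.

\bibitem{DTT} M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, ``The sample complexity of worst-case identification of FIR linear systems,'' \emph{Systems Control Lett.}, vol.~20, 1993.

\bibitem{PT} K. Poolla and A. Tikku, ``On the time complexity of worst-case system identification,'' \emph{IEEE Trans. Automat. Control}, vol.~39, 1994.

\bibitem{KW} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Inform. and Comput.}, vol.~132, 1997.

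\bibitem{VTS} V. Vovk, A. Takemura, and G. Shafer, ``Defensive forecasting,'' in \emph{Proc. AISTATS}, 2005.

\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.

\bibitem{Gentile} C. Gentile, ``The robustness of the $p$-norm algorithms,'' \emph{Machine Learning}, vol.~53, 2003.

\bibitem{Littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\end{thebibliography}

\end{document}
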